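# A Recovery Threshold and a Truncation Error Law for the Oriented SVD of Third-Order Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oriented singular value decomposition (O-SVD) of Zeng and Ng reads a transform off the mode-3 unfolding of a tensor and then compresses the transformed slices one by one. We ask whether it finds a good transform when one exists. For tensors built from $m$ random $I_1\times I_2$ slices with random gains and a hidden orthogonal transform, the answer is governed by $\gamma=m/\sqrt{I_1I_2}$. When the slices have comparable norms and $m=o(I_1I_2)$, the transform is recovered if $\gamma\to0$. If $\gamma\to\infty$, it is missed by the O-SVD and by every other rule based on the mode-3 Gram matrix. For low-rank slices, we determine the error of the truncated O-SVD up to constant factors below, at and above the threshold.

## 1 Introduction

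Many third-order tensors, such as videos and hyperspectral images, are compressed by transforming the third mode and truncating the SVD of each frontal slice. The T-SVD [11] uses the Fourier transform, but any orthogonal transform is admissible [10], and the transform can be optimized [19]. The O-SVD of Zeng and Ng [25] takes the left singular matrix of the mode-3 unfolding, a choice also made in [10, 21]. Ding, Wei and Xie [9] identified the O-SVD with the TTr1SVD [2] and introduced its truncated and randomized versions, the TO-SVD and the RO-SVD.

The synthetic tests in [9, Section 5.3] suggest a question. There a tensor is assembled as $(\mathcal U*_3\mathcal S*_3\mathcal V)\times_3U^{(3)}$ from prescribed singular values and random orthonormal factors. This has the form of an O-SVD, but it is not one: the slices of an O-SVD are mutually orthogonal, and independent random slices are only nearly so. *Does the O-SVD find the decomposition that was planted, and what does a failure cost?*

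We answer this for uniformly distributed factors, with each slice multiplied by a bounded random gain. Suppose that the $m$ slices have comparable norms, and put $\gamma=m/\sqrt{I_1I_2}$. The threshold for recovery is $\gamma\asymp1$. If every slice is a well-conditioned matrix of rank $k$, the planted decomposition is exact with $km$ terms. We prove that the O-SVD truncated to $r=k(m+b)$ terms instead satisfies

$$\frac{\|\mathcal A-\mathcal A_r\|_F^2}{\|\mathcal A\|_F^2}\asymp\min\Big\{1,\ \gamma,\ \frac{\gamma^2}{\ell}\Big\},\qquad \ell=\frac{b+1}{m}.$$

Cubic tensors lie at the threshold. For an $n\times n\times n$ tensor with $n$ rank-one slices, which is an exact sum of $n$ orthogonal rank-one terms, the squared relative error is of order $n/r$ throughout $n\le r\le cn^2$.

We know of no earlier threshold or matching error bounds for this transform. The Davis–Kahan theorem compares a perturbation of size about $(m/I_1I_2)^{1/2}$ with a spacing $1/m$. It therefore stops near $m=(I_1I_2)^{1/3}$, and it cannot prove failure. Random matrix studies of unfoldings [3, 13] treat a fixed number of signal directions in noise, whereas our tensors are noiseless and the number of directions grows.

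The closest work concerns the Rosenzweig–Porter model, a diagonal matrix plus a small Wigner matrix. Its localization transition, described in [12] and analyzed rigorously in [4, 5, 24], is the mechanism behind our threshold. Wishart and multiplicative variants appear in the physics literature [8, 23], and the power law behind Lemma 3.2 appears perturbatively in [18]. Our matrix is a Gram matrix of low-rank slices. Its entries are dependent, so the Wigner theorems do not apply. We use spectral averaging [20] and Minami's estimate [17], in the form of [6]. The resulting eigenvector bounds are averaged rather than uniform, but they lose only constants and cover the critical window.

Section 2 defines the model and collects probabilistic tools. Section 3 establishes the threshold, and Section 4 analyzes the truncation error. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

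Calligraphic letters denote tensors, $A_{(3)}$ is the mode-3 unfolding of $\mathcal A$, and $H\otimes w$ is the tensor whose $i$th frontal slice is $w(i)H$. For a set, $|\cdot|$ is its cardinality or Lebesgue measure. A *Haar matrix* is uniformly distributed among matrices with orthonormal columns. Throughout,

$$I_1\ge I_2\ge3,\qquad n=I_2,\qquad N=I_1I_2,\qquad 2\le m\le\min\{I_3,N\}.$$

**Definition 2.1 (Planted tensor).** Fix positive diagonal matrices $S_1,\dots,S_m$ of orders at most $n$. Let $W=[w_1,\dots,w_m]$, $U_j$ and $V_j$ be Haar matrices with $I_3$, $I_1$ and $I_2$ rows. Let the gains $g_1,\dots,g_m$ have a common density on $[1,2]$ bounded by $\omega$. All these objects are independent. The planted tensor is

$$\mathcal A=\sum_{j=1}^mH_j\otimes w_j,\qquad H_j=\sqrt{g_j}\,U_jS_jV_j^T .$$

For example, $g_j$ may be uniform on $[1,1.01]$. The positive constants $c,C$ may change from line to line. They depend only on $\omega$, and on $\varepsilon$ in statements that contain it. Put

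$$d_j=\|S_j\|_F,\quad \lambda_j=g_jd_j^2,\quad X_j=U_jS_jV_j^T/d_j,\quad x_j=\operatorname{vec}X_j,\quad \Gamma=(x_i^Tx_j)_{i,j}.$$

**Lemma 2.1 (Gaussian comparison, cf. [22]).** *Let $U_1,\dots,U_t$ be independent Haar matrices with $I$ rows, and let $Z_1,\dots,Z_t$ be independent standard Gaussian matrices of the same sizes. For every seminorm $\varphi$ and $s\ge1$,*
$$\mathbb E\,\varphi(U_1,\dots,U_t)^s\le(3/I)^{s/2}\,\mathbb E\,\varphi(Z_1,\dots,Z_t)^s .$$

*Proof.* In the polar decomposition $Z=OP$ of an $I\times I$ Gaussian matrix, $O$ is Haar and independent of $P$, and $\mathbb EP=\theta\,\mathrm{Id}$. Hölder's inequality gives
$$\theta I\ge(\mathbb E\operatorname{tr}P^2)^{3/2}(\mathbb E\operatorname{tr}P^4)^{-1/2}=I^2/\sqrt{2I+1},$$
so $\theta\ge\sqrt{I/3}$. Since $\mathbb E[Z\mid O]=\theta O$, the claim follows from Jensen's inequality applied to the leading columns. ∎

**Lemma 2.2.** *Let $z\in\mathbb R^N$ be a fixed unit vector and $\xi=x_j^Tz$. Then*

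(1) *$\mathbb E\xi^2=1/N$, and $(\mathbb E|\xi|^s)^{1/s}\le Cs/\sqrt N$ for $s\ge2$;*

(2) *$\mathbb P(\xi=0)=0$, and $\mathbb P(|\xi|\le\eta/\sqrt N)\le C(\sqrt\eta+1/I_1)$ for $\eta>0$.*

*Proof.* By invariance, take $z=\operatorname{vec}Y$ with $Y$ diagonal. Then $\xi=\langle U_j,YV_jS_j\rangle/d_j$. Put $\chi=\|YV_jS_j\|_F/d_j$. The number $\chi^2$ is a convex combination of squared entries of $V_j$, and each entry is distributed as a coordinate $v$ of a uniform unit vector in $\mathbb R^n$. Hence $\mathbb E\chi^2=1/n$, and by convexity
$$\mathbb E\chi^s\le\mathbb E|v|^s\le(Cs/n)^{s/2},\qquad \mathbb E\chi^{-1/2}\le\mathbb E|v|^{-1/2}\le Cn^{1/4}.$$
Part (1) follows from $\mathbb E[\xi^2\mid V_j]=\chi^2/I_1$ and Lemma 2.1.

By Meckes [16, Theorem 4], a linear form of variance one in a Haar orthogonal matrix of order $I_1$ is within $2\sqrt3/(I_1-1)$ of the standard normal law in total variation. The small-ball probability in (2) is thus at most $\mathbb E\min\{1,\eta/(\sqrt n\chi)\}+C/I_1\le C\sqrt\eta+C/I_1$. Finally, each component of $O(I_1)$ spans all square matrices, so a nonzero linear form vanishes on a null subset of it. ∎

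Let $\Omega$ be the event $\|\Gamma-\mathrm{Id}\|_2\le1/2$. Let $\Omega_j\supseteq\Omega$ be the same event with row and column $j$ deleted. It is independent of $(x_j,g_j)$.

**Lemma 2.3.** *If $m\le cN$, then $\mathbb P(\Omega^c)\le C\exp(-cN^{1/8})$.*

*Proof.* The vectors $\sqrt Nx_j$ are independent, have length $\sqrt N$, and have uniformly subexponential marginals by Lemma 2.2. For such vectors and $K\ge1$, [1, Theorem 3.3 and (3.9)] gives
$$\|\Gamma-\mathrm{Id}\|_2\le CK^2\sqrt{m/N}\,\log(e\sqrt{N/m})$$
with probability at least $1-Ce^{-cK\sqrt m}$. Take $K=(N/m)^{1/8}$. ∎

**Lemma 2.4.** *Let $U=[U_1,\dots,U_t]$ consist of independent $I\times k$ Haar matrices. For $u>0$,*
$$\mathbb P\big(\|U^TU-\mathrm{Id}\|_2>4u+2u^2\big)\le C\,9^{kt}e^{-cIu^2}.$$

*Proof.* For a unit vector $z=(z_1,\dots,z_t)$, we have $Uz=\sum_j\|z_j\|\theta_j$ with independent uniform unit vectors $\theta_j$. Thus $\|Uz\|$ is a 1-Lipschitz function on a product of spheres, with second moment 1. Concentration [14] gives $\mathbb P(|\|Uz\|-1|>u)\le Ce^{-cIu^2}$. Take a union bound over a $1/4$-net of at most $9^{kt}$ points. ∎

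**Lemma 2.5.** *For finitely many $a_\beta>0$ and real $\mu_\beta$, and for $s>0$,*
$$\Big|\Big\{t:\Big|\sum_\beta\frac{a_\beta}{t-\mu_\beta}\Big|\ge s\Big\}\Big|=\frac2s\sum_\beta a_\beta,\qquad \Big|\Big\{t:\sum_\beta\frac{a_\beta}{(t-\mu_\beta)^2}\ge s\Big\}\Big|\le\frac4{\sqrt s}\sum_\beta\sqrt{a_\beta}.$$

*Proof.* The equality is Boole's identity [15]. For the inequality, remove the intervals $|t-\mu_\beta|<\sqrt{a_\beta/s}$. On the remainder the sum has integral at most $2\sum_\beta\sqrt{a_\beta s}$, and Markov's inequality applies. ∎

## 3 O-SVD of Planted Tensors

The O-SVD [25] writes $\mathcal A=\sum_\alpha\widetilde H_\alpha\otimes u_\alpha$, where the $u_\alpha$ are the left singular vectors of $A_{(3)}$, and then takes the SVD of each $\widetilde H_\alpha$. Let
$$G=(\langle H_i,H_j\rangle)_{i,j}=\Lambda^{1/2}\Gamma\Lambda^{1/2},\qquad \Lambda=\operatorname{diag}(\lambda_j),$$
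have eigenvalues $\nu_\alpha$ and orthonormal eigenvectors $q_\alpha=(q_{j\alpha})_j$. Since $A_{(3)}A_{(3)}^T=WGW^T$,

$$u_\alpha=Wq_\alpha,\qquad \widetilde H_\alpha=\sum_jq_{j\alpha}H_j .$$

We call $p_{j\alpha}=q_{j\alpha}^2=(w_j^Tu_\alpha)^2$ the *mixing weights*. They form a doubly stochastic matrix. The direction $w_j$ is recovered when $\max_\alpha p_{j\alpha}$ is close to 1.

### 3.1 O-SVD and a Secular Equation

Fix $j$. Let $\mu_1<\dots<\mu_{m-1}$ be the nonzero eigenvalues of $\sum_{i\ne j}\lambda_ix_ix_i^T$, with unit eigenvectors $z_\beta$. The $\mu_\beta$ are also the eigenvalues of the $j$th principal minor of $G$. Define

$$\xi_\beta=x_j^Tz_\beta,\qquad a_\beta=\mu_\beta\xi_\beta^2,\qquad h(t)=\sum_\beta\frac{a_\beta}{t-\mu_\beta},\qquad D(t)=-h'(t).$$

None of these depends on $g_j$, and $(\mu_\beta,z_\beta)_\beta$ is independent of $x_j$. We call the $\mu_\beta$ *poles* and the $m$ complementary intervals *gaps*.

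In an eigenbasis of the minor, $G$ is an arrowhead matrix with diagonal entries $\mu_\beta$ and $\lambda_j$ and border entries $\sqrt{\lambda_j\mu_\beta}\,\xi_\beta$. By Lemma 2.2(2) and induction on $m$, almost surely $G$ is nonsingular, the poles are distinct, and all $\xi_\beta\ne0$. Each gap then contains exactly one $\nu_\alpha$, and

$$\nu_\alpha=\lambda_j\big(1+h(\nu_\alpha)\big),\qquad 1/p_{j\alpha}=1+\lambda_jD(\nu_\alpha).\tag{3.1}$$

**Lemma 3.1.** (1) *For every function $\phi\ge0$ that does not depend on $g_j$,*
$$\mathbb E_{g_j}\sum_\alpha p_{j\alpha}\phi(\nu_\alpha)\le2\omega\int_0^\infty\phi(t)\,\frac{dt}t.\tag{3.2}$$

(2) *We have $\mathbb E\sum_\alpha p_{j\alpha}\mathbf 1\{\nu_\alpha/\lambda_j\notin[1/2,2]\}\le3m/N$.*

*Proof.* Differentiating (3.1) gives $d\nu_\alpha/\nu_\alpha=p_{j\alpha}\,d\lambda_j/\lambda_j$. The density of $\lambda_j$ with respect to $d\lambda_j/\lambda_j$ is at most $2\omega$, and different eigenvalues remain in different gaps. A change of variables proves (1).

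Put $\zeta=\sum_\beta\xi_\beta^2$. From $G_{jj}=\lambda_j$ and $(G^{-1})_{jj}=1/(\lambda_j(1-\zeta))$ we obtain
$$\sum_\alpha p_{j\alpha}\Big(\frac{\nu_\alpha}{\lambda_j}+\frac{\lambda_j}{\nu_\alpha}-2\Big)=\frac\zeta{1-\zeta}.$$
The bracket is nonnegative, and it exceeds $1/2$ when $\nu_\alpha/\lambda_j\notin[1/2,2]$. The sum in (2) is therefore at most $\min\{1,2\zeta/(1-\zeta)\}\le3\zeta$. Moreover, $\mathbb E\zeta=(m-1)/N$. ∎

### 3.2 The Recovery Threshold

The following parameter counts the slices whose norms are comparable to that of slice $j$:
$$\gamma_j=\frac1{\sqrt N}\sum_{i\ne j}\min\Big\{\frac{d_i}{d_j},\frac{d_j}{d_i}\Big\}.$$

**Lemma 3.2 (Small weights).** *For $0<\tau\le1/2$,*
$$\mathbb E\,\mathbf 1_\Omega\sum_\alpha p_{j\alpha}\mathbf 1\{p_{j\alpha}\le\tau,\ \nu_\alpha/d_j^2\in[1/2,4]\}\le C\gamma_j\sqrt\tau .$$

*Proof.* Rescale so that $d_j=1$. By (3.1), $p_{j\alpha}\le\tau$ implies $D(\nu_\alpha)\ge1/(4\tau)$. If $t\in[1/2,4]$ and $\mu_\beta>8$, then
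$$\frac{a_\beta}{(t-\mu_\beta)^2}\le\frac{64\,\xi_\beta^2/\mu_\beta}{t^2}.$$
We replace each such term by this term with a pole at 0. Lemma 2.5 then gives
$$\big|\{t\in[1/2,4]:D(t)\ge1/(4\tau)\}\big|\le64\sqrt\tau\sum_\beta|\xi_\beta|\min\{\mu_\beta^{1/2},\mu_\beta^{-1/2}\}.$$
On $\Omega_j$, the minor of $G$ lies between $1/2$ and $3/2$ times the minor of $\Lambda$ in the Löwner order. The $\mu_\beta$ can therefore be matched with the $d_i^2$, $i\ne j$, within a factor 3. Apply (3.2), and then average over $x_j$ using $\mathbb E_{x_j}|\xi_\beta|\le N^{-1/2}$. ∎

**Lemma 3.3 (Large weights).** *Suppose that the numbers $d_j$, $j\in B$, are within a factor 2 of one another. Put $\gamma_B=|B|/\sqrt N$. For $y\ge1$,*
$$\frac1{|B|}\,\mathbb E\sum_{j\in B}\sum_\alpha p_{j\alpha}\mathbf 1\{p_{j\alpha}>2y^6/\gamma_B^2\}\le C\Big(\frac1y+\frac1{I_1}+\frac mN\Big).$$

*Proof.* The left side vanishes if $y>|B|$, so assume $y\le|B|$. Rescale so that $\lambda_j\in[1,8]$ for $j\in B$, and put $\delta=y/|B|$. By Lemma 3.1(2), eigenvalues outside $[1/2,16]$ contribute at most $3m/N$.

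At most $16/\delta+1$ eigenvalues $\nu\in[1/2,16]$ have no other eigenvalue in $(\nu,\nu+\delta]$. Each has total weight at most 1, so together they contribute at most $17/y$.

For fixed $j$, let $\beta(t)$ index the first pole above $t$, when there is one. This index is independent of $x_j$. By (3.2) and Lemma 2.2(2), eigenvalues in $[1/2,16]$ with $|\xi_{\beta(\nu_\alpha)}|\le y^{-2}/\sqrt N$ contribute at most $C(1/y+1/I_1)$.

For every remaining eigenvalue, interlacing places the next pole within distance $\delta$. Its residue is at least $1/(2y^4N)$. Thus (3.1) gives $p_{j\alpha}\le2y^4N\delta^2=2y^6/\gamma_B^2$. ∎

**Theorem 3.1 (Recovery threshold).** *For arbitrary $S_1,\dots,S_m$, the following hold.*

(1) *For every $j$,*
$$\mathbb E\big(1-\max_\alpha p_{j\alpha}\big)\le C(\gamma_j+m/N).$$

(2) *For every set $B$ as in Lemma 3.3,*
$$\frac1{|B|}\sum_{j\in B}\mathbb E\max_\alpha p_{j\alpha}\le C\big(\gamma_B^{-2/7}+1/I_1+m/N\big).$$

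*Proof.* In (1) we may assume $m\le cN$. Note that $1-\max_\alpha p_{j\alpha}\le\sum_\alpha p_{j\alpha}\mathbf 1\{p_{j\alpha}\le1/2\}$, and apply Lemmas 2.3, 3.1(2) and 3.2. In (2) we may assume $\gamma_B\ge1$. Apply Lemma 3.3 with $y=\gamma_B^{2/7}$. ∎

Above the threshold, no further processing of the Gram matrix helps.

**Corollary 3.1.** *Let $\hat u_1,\dots,\hat u_{I_3}$ be an orthonormal basis that is a measurable function of $A_{(3)}A_{(3)}^T$. Then*
$$\mathbb E\max_i(\hat u_i^Tw_j)^4\le3\,\mathbb E\max_\alpha p_{j\alpha}.$$

*Proof.* Given $G$, the matrix $[u_1,\dots,u_m]$ is Haar. Multiplying its columns by independent signs preserves both its law and $A_{(3)}A_{(3)}^T$. We may therefore replace $w_j$ by $\sum_\alpha\pm q_{j\alpha}u_\alpha$. Averaging over the signs and using the Cauchy–Schwarz inequality,
$$\mathbb E_\pm\sum_i(\hat u_i^Tw_j)^4\le3\sum_i\Big(\sum_\alpha(\hat u_i^Tu_\alpha)^2p_{j\alpha}\Big)^2\le3\sum_\alpha p_{j\alpha}^2\le3\max_\alpha p_{j\alpha}.\qquad∎$$

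## 4 TO-SVD and its Error Analysis

Let $\mathcal A_r$ retain the $r$ largest singular values among all the slices $\widetilde H_\alpha$. This is the best rank-$r$ approximation of $\operatorname{diag}(\widetilde H_1,\dots,\widetilde H_m)$. Hence $\mathcal A_r$ is the most accurate TO-SVD of [9] whose slice ranks sum to at most $r$.

In this section $d_j=1$ for all $j$, and $\gamma=m/\sqrt N$. Then $\lambda_j=g_j$ and $m\le\|\mathcal A\|_F^2\le2m$. On $\Omega$ all eigenvalues of $G$ lie in $[1/2,3]$, and on $\Omega_j$ so do the poles.

### 4.1 Distribution of the Mixing Weights

**Lemma 4.1.** (1) *For $\delta>0$, put $f_j(\delta)=\sum_\alpha p_{j\alpha}\mathbf 1\{|\nu_\alpha-\lambda_j|>\delta\}$. Then $\mathbb E\,\mathbf 1_\Omega f_j(\delta)\le Cm/(N\delta)$.*

(2) *For $0<\eta\le1$, the expected number of gaps in $[1/2,3]$ that are shorter than $\eta$ is at most $Cm^2\eta$.*

*Proof.* By (3.1), $|\nu_\alpha-\lambda_j|>\delta$ implies $|h(\nu_\alpha)|>\delta/2$. Part (1) follows from (3.2), Boole's identity and $\mathbb E\sum_\beta a_\beta\le2m/N$.

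For (2) we follow [6]. Let $\mathsf N(J)$ and $\mathsf N_i(J)$ count the eigenvalues of $G$ and of its $i$th minor in an interval $J\subset[1/2,\infty)$. We have $\mathsf N(J)=\sum_{i,\alpha}p_{i\alpha}\mathbf 1_J(\nu_\alpha)$, so (3.2) gives $\mathbb E\,\mathsf N(J)\le4\omega m|J|$. The same bound holds for each minor. By interlacing, $\mathsf N(J)-1\le\mathsf N_i(J)$, and $\mathsf N_i(J)$ is independent of $g_i$. A second use of (3.2) yields
$$\mathbb E\,\mathsf N(J)(\mathsf N(J)-1)\le(4\omega m|J|)^2 .$$
Apply this estimate to the $j$th minor, and sum over $O(1/\eta)$ overlapping intervals of length $2\eta$. ∎

The next lemma is the main step toward the lower bounds. It says that when $\nu_\alpha$ is near $\lambda_j$, the weight $p_{j\alpha}$ is rarely small.

**Lemma 4.2.** *Let $y\ge1$ and $\delta\ge\max\{m/N,N^{-1/2}\}$. Let $Z$ count the pairs $(j,\alpha)$ such that*
$$|\nu_\alpha-\lambda_j|\le2\delta\quad\text{and}\quad 1/p_{j\alpha}>33y^{12}N\delta^2 .$$
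*Then $\mathbb E\,\mathbf 1_\Omega Z\le Cm^2\delta\,(y^{-1/4}+1/I_1+1/m)$.*

*Proof.* Fix $j$ and work on $\Omega_j$. Call a bounded gap $(\mu_\beta,\mu_{\beta+1})$ *regular* if

- (a) its length is at most $y/m$;
- (b) $a_\beta,a_{\beta+1}\ge1/(yN)$;
- (c) it contains a point $t_*$ with $|h(t_*)|\le y^2m/N$ and $D(t_*)\le y^4m^2/N$.

The other gaps, including the two unbounded ones, are irregular.

Condition (a) fails for at most $3m/y$ gaps. By Lemma 2.2(2), condition (b) fails for at most $Cm(y^{-1/4}+1/I_1)$ gaps in expectation. By Lemma 2.5, the set of points that violate an inequality in (c) has expected measure at most $C/y^2$. In expectation this set contains at most $Cm/y$ gaps of length at least $1/(ym)$, and by Lemma 4.1(2) there are at most $Cm/y$ shorter gaps. The expected number of irregular gaps is therefore at most
$$Cm\,(y^{-1/4}+1/I_1+1/m).\tag{4.1}$$

Let $t$ lie in a regular gap and satisfy $|h(t)|\le2\delta$. Assume $t\le t_*$, the other case being symmetric, and put $\theta=(t_*-\mu_\beta)/(t-\mu_\beta)$. Every pole $\mu$ satisfies $|t_*-\mu|\le\theta|t-\mu|$, so $D(t)\le\theta^2D(t_*)$. All poles contribute nonnegatively to $h(t)-h(t_*)$, so
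$$h(t)-h(t_*)\ge\frac{a_\beta(\theta-1)}{t_*-\mu_\beta}.$$
Conditions (a)–(c) and $\delta\ge m/N$ now give
$$\theta\le1+\Big(2\delta+\frac{y^2m}N\Big)\frac{y^2N}m\le\frac{4y^4\delta N}m,\qquad D(t)\le16y^{12}N\delta^2 .$$

For a pair counted by $Z$, (3.1) gives $|h(\nu_\alpha)|\le2\delta$ and $D(\nu_\alpha)>16y^{12}N\delta^2$. Thus $\nu_\alpha$ lies in an irregular gap, and $1\le3p_{j\alpha}D(\nu_\alpha)$. Apply (3.2) with $\phi=3D\,\mathbf 1\{|h|\le2\delta\}$, restricted to the irregular gaps and to $[1/2,3]$. Since $D=-h'$ and $h$ is monotone in each gap, one gap contributes at most $24\delta$ to $\int\phi\,dt/t$. Multiply by (4.1) and sum over $j$. ∎

**Lemma 4.3.** *For each $\varepsilon\in(0,1)$ there are $c,C,K$ with the following property. Suppose that $C\le m\le cN$ and $\max\{1/m,\gamma,\gamma^2\}\le\ell_*\le cm$. With probability at least $1-\varepsilon$, at least $m+2\ell_*m$ pairs $(j,\alpha)$ satisfy*
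$$|\nu_\alpha-\lambda_j|\le2K\ell_*/m,\qquad p_{j\alpha}\ge c\,\gamma^2/\ell_*^2 .$$

*Proof.* Put $\delta=K\ell_*/m$, where $K$ is large and $c\le1/K$. Divide $[1,2]$ into $L=\lceil1/\delta\rceil\le2/\delta$ equal cells. Let $m_i$ be the number of gains in the cell of $\lambda_i$, and put $m_*=\lceil2+8\ell_*\rceil$. Since $\sum_ip_{i\alpha}=1$, the number of pairs with $|\nu_\alpha-\lambda_j|\le2\delta$ is at least
$$\sum_i(1-f_i(\delta))\,m_i\ \ge\ \sum_i\min\{m_i,m_*\}-m_*\sum_if_i(\delta).\tag{4.2}$$

We claim that the first sum on the right is at least $m+4\ell_*m$, except with probability $C/\min\{m,K\}$. Let $Y$ be $m$ minus the number of occupied cells. By concavity, the expected number of occupied cells is largest when the cells are equally likely. Hence, for an absolute constant $c_1>0$,
$$\mathbb EY\ge\sum_{i=0}^{m-1}\big(1-(1-1/L)^i\big)\ge c_1m\min\{1,K\ell_*/2\}.$$
Deleting gain $i$ lowers $Y$ by $\mathbf 1\{m_i\ge2\}$, and these indicators sum to at most $2Y$. The Efron–Stein inequality gives $\operatorname{Var}Y\le2\,\mathbb EY$.

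If $\ell_*\le c_1/8$, then $\mathbb EY\ge8\ell_*m$ for large $K$, and also $\mathbb EY\ge c_1\min\{m,K/2\}$. The sum is at least $m+Y$, so Chebyshev's inequality proves the claim. If $\ell_*>c_1/8$, then for large $K$ at most $Lm_*\le m/2$ gains lie in cells with fewer than $m_*$ gains. The sum is then at least $m_*m/2$, which again proves the claim.

We have $m_*\le11\max\{1,\ell_*\}$ and $\gamma^2\le\min\{\ell_*,\ell_*^2\}$. Lemma 4.1(1) therefore bounds the expectation on $\Omega$ of the last term in (4.2) by $C\ell_*m/K$. Lemma 4.2 gives
$$\mathbb E\,\mathbf 1_\Omega Z\le CK\ell_*m\,(y^{-1/4}+1/I_1+1/m).$$
Choose $K$, then $y$, and then the lower bound on $m$, which also forces $I_1$ to be large. By Markov's inequality and Lemma 2.3, with probability at least $1-\varepsilon$ the claim holds and both losses are at most $\ell_*m$. The remaining pairs have $1/p_{j\alpha}\le33y^{12}K^2\ell_*^2/\gamma^2$. ∎

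**Remark 4.1.** Take $\ell_*=\max\{1/m,\gamma,\gamma^2\}$ and discard the largest weight in each row. Lemma 4.3 shows that the average of $1-\max_\alpha p_{j\alpha}$ is at least $c\min\{1,\gamma,m\gamma^2\}$ with probability $1-\varepsilon$. Together with Theorem 3.1, this shows that for $m=o(N)$ the average tends to zero in probability if and only if $\gamma\to0$.

### 4.2 Truncation Error

Call the planted tensor *balanced of rank $k$* if $I_1\le n^2$ and each $S_j$ is $k\times k$, with $d_j=1$ and diagonal entries in $[1/(2\sqrt k),2/\sqrt k]$.

To pass from weights to singular values, we group slices with nearby gains. Given $\kappa\ge1$, put
$$\Delta=\frac{\kappa}{18\omega m},\qquad B_i=\{j:(i-1)\Delta\le\lambda_j\le(i+2)\Delta\}.$$
Write $B(\alpha)=B_i$ when $\nu_\alpha\in[i\Delta,(i+1)\Delta)$. Then $B(\alpha)$ contains every $j$ with $|\nu_\alpha-\lambda_j|\le\Delta$. At most $4m$ of the sets $B_i$ are nonempty. Let $U_B=[U_j]_{j\in B}$ and $V_B=[V_j]_{j\in B}$.

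**Lemma 4.4.** *There is an absolute constant $c_0>0$ such that the following holds for balanced tensors and $\kappa\ge C\log n$. With probability at least $1-C/n$, every nonempty $B_i$ has at most $\kappa$ elements, and*

(1) *if $k\kappa\le c_0n$, then $U_{B_i}^TU_{B_i}\succeq\mathrm{Id}/2$ and $V_{B_i}^TV_{B_i}\succeq\mathrm{Id}/2$;*

(2) *if $k\kappa\ge n$, then $\|V_{B_i}\|_2^2\le Ck\kappa/n$.*

*Proof.* The size of $B_i$ is binomial with mean at most $\kappa/6$, so it exceeds $\kappa$ with probability at most $2^{-\kappa}$. Only $O(n^3)$ indices $i$ can occur, since $m\le n^3$. Condition on the gains and apply Lemma 2.4, with $u=1/10$ for (1) and $u=C\sqrt{k\kappa/n}$ for (2). A union bound finishes the proof. ∎

We first show that far above the threshold, truncation discards almost the whole tensor.

**Theorem 4.1 (Collapse).** *For each $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $\mathcal A$ be balanced of rank $k\le cn/\log n$, and let $m\le cN$. If*
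$$km\le r\le c\,m\min\{k\gamma^2,n\},$$
*then $\|\mathcal A_r\|_F\le\varepsilon\|\mathcal A\|_F$ with probability at least $1-\varepsilon$.*

*Proof.* The hypotheses imply $\gamma^2\ge1/c$. Fix a large $y$ and take $\kappa=\max\{y\gamma^2,n/k\}$. Let $\widehat H_\alpha$ be the sum of $q_{j\alpha}H_j$ over those $j\in B(\alpha)$ with $p_{j\alpha}\le2y^6/\gamma^2$. Since $\|G\|_2\le3$ on $\Omega$, Lemmas 3.3 and 4.1(1) give
$$\mathbb E\,\mathbf 1_\Omega\sum_\alpha\|\widetilde H_\alpha-\widehat H_\alpha\|_F^2\le Cm\,(1/y+1/I_1+m/N).\tag{4.3}$$

Put $\varrho=\lceil r/m\rceil$, and let $\|Y\|_{(\varrho)}$ be the Euclidean norm of the $\varrho$ largest singular values of $Y$. The coefficients of the $X_j$ in $\widehat H_\alpha$ have modulus at most $2y^3/\gamma$. By convexity,
$$\|\widehat H_\alpha\|_{(\varrho)}\le\frac{2y^3}\gamma\,T,\qquad T=\max_i\max_\pm\Big\|\sum_{j\in B_i}\pm X_j\Big\|_{(\varrho)} .$$

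Condition on gains and matrices $V_j$ that satisfy the size bound and part (2) of Lemma 4.4. Then $T$ is a seminorm of $(U_j)_j$, and Lemma 2.1 applies. After the Gaussian replacement, each signed sum has the form $ZF$, where $Z$ is standard Gaussian and
$$F=\operatorname{diag}(\pm S_j)V_{B_i}^T,\qquad \|F\|_2^2\le C\kappa/n.$$
The function $Z\mapsto\|ZF\|_{(\varrho)}$ is $\|F\|_2$-Lipschitz. Its mean is at most $\sqrt\varrho\,(\sqrt{I_1}+\sqrt n)\|F\|_2$, because $F$ has $n$ columns. There are at most $4m2^\kappa\le e^{C\kappa}$ signed sums, so Gaussian concentration yields
$$\mathbb E\,T\le C\sqrt{\frac\kappa n}\Big(\sqrt\varrho+\sqrt{\frac\kappa{I_1}}\Big).$$
The hypotheses give $\kappa\varrho/(n\gamma^2)\le2yc$ and $\kappa/m\le\max\{yc,\sqrt c\}$. The conditional expectation of $\max_\alpha\|\widehat H_\alpha\|_{(\varrho)}$ is therefore at most $Cy^4\sqrt c$.

Let $r_\alpha$ be the rank retained in slice $\alpha$. Since $\|Y\|_{(r_\alpha)}^2\le(1+r_\alpha/\varrho)\|Y\|_{(\varrho)}^2$ and $\sum_\alpha r_\alpha\le m\varrho$,
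$$\|\mathcal A_r\|_F\le\sqrt{2m}\,\max_\alpha\|\widehat H_\alpha\|_{(\varrho)}+\Big(\sum_\alpha\|\widetilde H_\alpha-\widehat H_\alpha\|_F^2\Big)^{1/2}.$$
Choose $y$ large and then $c$ small. Markov's inequality, (4.3) and $\|\mathcal A\|_F^2\ge m$ complete the proof. ∎

**Theorem 4.2 (Error law).** *For each $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $\mathcal A$ be balanced of rank $k\le cn/\log n$, and let $C\le m\le cN$. Let $r=k(m+b)$ with an integer $b\ge0$, and suppose that $\ell=(b+1)/m$ satisfies $\ell\le c\min\{m,n/k\}$. With probability at least $1-\varepsilon$,*
$$c\,\Phi\le\frac{\|\mathcal A-\mathcal A_r\|_F^2}{\|\mathcal A\|_F^2}\le C\,\Phi,\qquad \Phi=\min\Big\{1,\gamma,\frac{\gamma^2}\ell\Big\}.$$
*The upper bound does not require the restrictions on $k$ and $\ell$.*

*Proof.* We allow each of the finitely many exceptional events a small fixed fraction of $\varepsilon$, and we work on $\Omega$.

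**Part I: the upper bound.** Put $\tau=\min\{1/2,K^2\gamma^2/\ell^2\}$ for a large $K$. At most $m$ weights exceed $1/2$. If $\tau<1/2$, summing Lemma 3.2 over dyadic ranges gives
$$\mathbb E\,\mathbf 1_\Omega\,\big|\{(j,\alpha):\tau<p_{j\alpha}\le1/2\}\big|\le Cm\gamma/\sqrt\tau=C(b+1)/K .$$
Except with probability $C/K$, at most $m+b$ weights therefore exceed $\tau$.

Keep only the corresponding terms in $\widetilde H_\alpha=\sum_jq_{j\alpha}H_j$. The resulting slices have total rank at most $r$, so
$$\|\mathcal A-\mathcal A_r\|_F^2\le3\sum_{j,\alpha}p_{j\alpha}\mathbf 1\{p_{j\alpha}\le\tau\}.$$
By Lemma 3.2, the right side has expectation at most $Cm\gamma\sqrt\tau$ on $\Omega$. Apply Markov's inequality, and note that the relative error never exceeds 1.

**Part II: the lower bound.** Put $\ell_*=\max\{\ell,\gamma,\gamma^2\}$, so that $\Phi=\gamma^2/\ell_*$. Let $c_2\in(0,1)$ be a small constant, chosen below.

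Suppose first that $\ell_*\le c_2n/k$. Take $\kappa=c_0n/k$ in Lemma 4.4, and now define
$$\widehat H_\alpha=\sum_{j\in B(\alpha)}q_{j\alpha}H_j=U_{B(\alpha)}\operatorname{diag}\big(q_{j\alpha}\sqrt{g_j}\,S_j\big)V_{B(\alpha)}^T .$$
By Lemma 4.4(1), each singular value of $\widehat H_\alpha$ is at least half the corresponding singular value of the middle factor.

If $c_2$ is small, all pairs supplied by Lemma 4.3 satisfy $j\in B(\alpha)$. Hence $\operatorname{diag}(\widehat H_1,\dots,\widehat H_m)$ has at least $k(m+2\ell_*m)$ singular values whose squares are at least $c_3\gamma^2/(k\ell_*^2)$. Here $c_3>0$ does not depend on $c_2$. Since $r\le k(m+\ell_*m)$, the squared distance of this matrix from the matrices of rank at most $r$ is at least $c_3m\Phi$.

On the other hand, Lemma 4.1(1) and Markov's inequality give
$$\sum_\alpha\|\widetilde H_\alpha-\widehat H_\alpha\|_F^2\le3\sum_jf_j(\Delta)\le Cm\gamma^2\frac kn\le Cc_2\,m\Phi .$$
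Choose $c_2$ so that the last expression is at most $c_3m\Phi/4$. The triangle inequality gives $\|\mathcal A-\mathcal A_r\|_F^2\ge c_3m\Phi/4$.

Suppose finally that $\ell_*>c_2n/k$. If $c$ is small compared with $c_2$, then $\ell_*>\max\{1,\ell\}$. Thus $\ell_*=\gamma^2$ and $\Phi=1$. Moreover,
$$\frac r{km}\le1+\ell\le\frac{2cn}k\le\frac{2c}{c_2}\min\Big\{\gamma^2,\frac nk\Big\}.$$
For small $c$, Theorem 4.1 gives $\|\mathcal A_r\|_F\le\|\mathcal A\|_F/2$, which proves the lower bound. ∎

**Remark 4.2.** With first target rank $m$, the first stage of the RO-SVD [9] is almost surely exact, because $A_{(3)}$ has rank $m$. Its second stage cannot improve on $\mathcal A_r$ at the same total rank. The lower bounds on the error therefore apply to the RO-SVD, for any number of power iterations.

## 5 Examples

We take $I_1=I_2=n$ and $m=o(n^2)$. The statements below follow from the theorems above and are not numerical results.

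### 5.1 Synthetic Oriented Tensors

Consider the two spectra used in [9, Section 5.3], with Haar factors and the gains of Definition 2.1.

- **Slow decay.** The $l$th singular value in $S_j$ is $(j+l)^{-2}$. Then $d_j\asymp j^{-3/2}$ for $j\le n$ and $d_j\asymp\sqrt n\,j^{-2}$ for $j\ge n$, so $\gamma_j\le Cj/n$. Slice $j$ is recovered when $j=o(n)$. The norms $d_i$ with $j\le i\le\sqrt2\,j$ are within a factor 2 of one another. Most of these slices are therefore lost when $j/n\to\infty$ and $\sqrt2\,j\le m$.
- **Fast decay.** The $l$th singular value in $S_j$ is $e^{-l-j/7}$. Then $\gamma_j\le14/n$, and each slice is recovered with probability tending to 1.

The experiments in [9] use $n\ge1000$ and $m\le40$, so they lie well below the threshold.

### 5.2 Balanced Low-Rank Slices

Table 1 collects the consequences of Theorems 4.1 and 4.2 for fixed $k$ and $m,n\to\infty$. The planted decomposition has zero error with $km$ terms in every row.

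**Table 1.** Behavior of the TO-SVD, up to constant factors.

| Number of slices | Squared relative error with $km$ terms | Terms used for a fixed small error |
|---|---|---|
| $m\ll n^{1/2}$ | $m^3/n^2$ | $km$ suffice |
| $n^{1/2}\lesssim m\ll n$ | $m/n$ | $km$ suffice |
| $m\asymp n$ | bounded away from 0 | $O(km)$ suffice |
| $n\ll m\lesssim n^{3/2}$ | tends to 1 | order $km^3/n^2$, necessary and sufficient |
| $n^{3/2}\ll m\ll n^2$ | tends to 1 | order $mn$, necessary and sufficient |

In the last row, the TO-SVD needs a fixed fraction of all its terms. This failure is not forced by the data. For $k=1$, De Lathauwer's algebraic method [7] recovers a generic decomposition whenever $m\le I_3$ and $2m(m-1)\le n^2(n-1)^2$.

## 6 Conclusion

For planted tensors, the O-SVD finds the hidden transform when the number of slices of comparable norm is small relative to $\sqrt{I_1I_2}$. Far beyond that point, every transform computed from the mode-3 Gram matrix fails. For balanced slices, the squared relative truncation error has order $\min\{1,\gamma,\gamma^2/\ell\}$, and above the threshold the number of terms must grow by the factor $\min\{\gamma^2,n/k\}$.

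Two matters remain open. We have not found the exact constants in the error law. Our proofs also use the random gains, so they do not cover exactly prescribed slice norms. Equally spaced norms, for instance, have no close pairs, and they may give a smaller error below the threshold.

## References

[1] R. Adamczak, A. E. Litvak, A. Pajor and N. Tomczak-Jaegermann, Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling, *Constr. Approx.* 34 (2011); arXiv:0904.4723.

[2] K. Batselier, H. Liu and N. Wong, A constructive algorithm for decomposing a tensor into a finite sum of orthonormal rank-1 terms, *SIAM J. Matrix Anal. Appl.* 36 (2015).

[3] G. Ben Arous, D. Z. Huang and J. Huang, Long random matrices and tensor unfolding, arXiv:2110.10210.

[4] L. Benigni, Eigenvectors distribution and quantum unique ergodicity for deformed Wigner ensemble, arXiv:1711.07103.

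[5] G. Cipolloni, L. Erdős and J. Henheik, On a Rosenzweig–Porter-type model, arXiv:2607.02446.

[6] J.-M. Combes, F. Germinet and A. Klein, Generalized eigenvalue-counting estimates for the Anderson model, *J. Stat. Phys.* 135 (2009).

[7] L. De Lathauwer, A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization, *SIAM J. Matrix Anal. Appl.* 28 (2006).

[8] V. Delapalme et al., The Wishart–Rosenzweig–Porter random matrix ensemble, arXiv:2510.15764.

[9] M. Ding, Y. Wei and P. Xie, A randomized singular value decomposition for third-order oriented tensors, *J. Optim. Theory Appl.* (2023); arXiv:2203.02761.

[10] M. E. Kilmer, L. Horesh, H. Avron and E. Newman, Tensor-tensor algebra for optimal representation and compression of multiway data, *Proc. Natl. Acad. Sci. USA* 118 (2021).

[11] M. E. Kilmer and C. D. Martin, Factorization strategies for third-order tensors, *Linear Algebra Appl.* 435 (2011).

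[12] V. E. Kravtsov, I. M. Khaymovich, E. Cuevas and M. Amini, A random matrix model with localization and ergodic transitions, *New J. Phys.* 17 (2015).

[13] H. Lebeau, F. Chatelain and R. Couillet, A random matrix approach to low-multilinear-rank tensor approximation, arXiv:2402.03169.

[14] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.

[15] L. H. Loomis, A note on the Hilbert transform, *Bull. Amer. Math. Soc.* 52 (1946).

[16] E. Meckes, Linear functions on the classical matrix groups, *Trans. Amer. Math. Soc.* 360 (2008); arXiv:math/0509441.

[17] N. Minami, Local fluctuation of the spectrum of a multidimensional Anderson tight binding model, *Comm. Math. Phys.* 177 (1996).

[18] C. Monthus, Multifractality of eigenstates in the delocalized non-ergodic phase of some random matrix models: Wigner–Weisskopf approach, arXiv:1609.01121.

[19] E. Newman and K. Keegan, Optimal matrix-mimetic tensor algebras via variable projection, arXiv:2406.06942.

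[20] B. Simon and T. Wolff, Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians, *Comm. Pure Appl. Math.* 39 (1986).

[21] G. Song, M. K. Ng and X. Zhang, Robust tensor completion using transformed tensor singular value decomposition, *Numer. Linear Algebra Appl.* 27 (2020).

[22] J. A. Tropp, A comparison principle for functions of a uniformly random subspace, *Probab. Theory Related Fields* 153 (2012).

[23] K. Truong and A. Ossipov, Statistical properties of eigenvectors and eigenvalues of structured random matrices, arXiv:1708.05345.

[24] P. von Soosten and S. Warzel, Non-ergodic delocalization in the Rosenzweig–Porter model, *Lett. Math. Phys.* 109 (2019); arXiv:1709.10313.

[25] C. Zeng and M. K. Ng, Decompositions of third-order tensors: HOSVD, T-SVD, and beyond, *Numer. Linear Algebra Appl.* 27 (2020).
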